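\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}

\title[Optimal rate of extrapolated string averaging]{The optimal rate of extrapolated string averaging methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility problem; string averaging; generalized relaxation; acceleration; lower complexity bound}
\subjclass[2010]{90C25; 47J25; 90C60}

\begin{document}
\begin{abstract}
We determine how much a string averaging projection method can gain from extrapolation between passes of its strings. For three or more closed convex sets with a small regularity constant $\gamma$, the best worst-case error after $K$ iterations, whose string lengths add up to $N$, is of order $\exp(-\Theta(\gamma N+\sqrt{\gamma NK}))$. Thus strings of length $L$ reduce the number of iterations by a factor $\sqrt L$, and not $L$. The lower bound allows any strings, weights and relaxation parameters in $[0,2]$, any step size function and unlimited memory. It already holds for three polyhedra, and it fails for two sets and for affine sets. Strings of simultaneous projections attain it. For a fixed number of sets, strings of single relaxed projections attain it up to a logarithmic factor. For linear equations we prove the same law with $K$ replaced by the total logarithmic size of the extrapolation steps.
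\end{abstract}
\maketitle

\section{Introduction}
The convex feasibility problem asks for a common point of closed convex sets $C_1,\dots,C_m$. The string averaging method of Censor, Elfving and Herman \cite{CEH} applies several strings of relaxed projections to the current point and averages their endpoints. The resulting operator $T$ is often accelerated by a generalized relaxation
\begin{equation}\label{gr}
x^{k+1}=x^k+\lambda_k\sigma(x^k)\bigl(T(x^k)-x^k\bigr).
\end{equation}
Such steps go back to Pierra \cite{Pierra} for simultaneous methods, and to Gearhart and Koshy \cite{GK} and Cegielski and Censor \cite{CC} for sequential ones. Nikazad and Mirzapour \cite{NM} proved convergence of (\ref{gr}) for strings of strictly relaxed cutters and observed large gains in experiments. They also noted that their estimates do not tell how to select the relaxation parameters.

How much acceleration is possible if the strings, the parameters and the extrapolation are all chosen in the best way? Let $\gamma$ be the regularity constant of the sets, see Definition \ref{reg}. The plain simultaneous method halves the error in $O(1/\gamma)$ rounds of projections. With momentum in every round, $O(1/\sqrt\gamma)$ rounds suffice \cite{Nesterov}. A string averaging method lies between the two, since it extrapolates only once per pass of its strings. If these have length $L$, one may hope for $1/(L\sqrt\gamma)$ iterations. We prove that for $m\geq3$ and small $\gamma L$ the correct order is
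\[
\frac1{\sqrt{\gamma L}}.
\]
More generally, Theorem \ref{rate} gives the optimal error for every number $K$ of iterations and every total string length $N$. Halving the error requires $NK\geq c/\gamma$. Hence a method that reaches the order $N=O(1/\sqrt\gamma)$ has strings of bounded average length.

Does this follow from known complexity bounds? The classical bounds \cite{NY,Nesterov} and their versions for proximal and projection oracles \cite{WS,Exchange} count oracle calls. They give $N\geq c/\sqrt\gamma$, which is weaker by the factor $\sqrt L$, and counting calls cannot give more. The bounds for intermittent communication in \cite{WBSS} go beyond such counting by means of noise, which is absent here. The best understood cases in fact suggest the opposite answer. Over-relaxation alone gives the square-root rate for two subspaces \cite{FG}. For affine sets, and locally for smooth manifolds, polynomial extrapolation of long runs of projections gives it too, see \cite{ZC} and Remark \ref{need}. Gains from occasional extrapolation of gradient descent are studied in \cite{Periodic}. We know of no earlier lower bound that couples the number of extrapolations with the number of projections.

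Our lower bound uses the familiar plan of revealing a chain of coordinates slowly \cite{Nesterov,WS,CDHS}. The new point is a system of linear inequalities on which $L$ rounds of arbitrary reflections and averages reveal only two blocks of the chain, however large the starting points are.

Section \ref{pre} fixes the notation. Section \ref{main} contains the lower bound and an algorithm that attains it. They are combined in section \ref{disc}, and section \ref{outer} removes all restrictions on the outer step. Section \ref{apl} treats linear equations, subgradient projections and gradient steps.

\section{Preliminaries and Notations}\label{pre}
Let $H$ be a real Hilbert space and let $C_1,\dots,C_m\subseteq H$ be closed and convex, with $C=\bigcap_iC_i\neq\emptyset$. The metric projection $P_i$ onto $C_i$ satisfies
\begin{equation}\label{cut}
\langle x-P_ix,\,P_ix-z\rangle\geq0\qquad(x\in H,\ z\in C_i).
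\end{equation}
For $\alpha\in[0,2]$ we write $P_{i,\alpha}=Id+\alpha(P_i-Id)$, and $R_i=P_{i,2}$ is the reflection. Each $P_{i,\alpha}$ is a convex combination of $Id$ and $R_i$. For $0<\alpha<2$ it is a strictly relaxed cutter, so our lower bounds apply to the class studied in \cite{NM}. The following is a quantitative form of linear regularity \cite{BB}.

\begin{definition}\label{reg}
Put $f(x)=\frac1m\sum_{i=1}^m d^2(x,C_i)$. The family $\{C_i\}$ is \emph{$\gamma$-regular} if $f(x)\geq\gamma\, d^2(x,C)$ for all $x\in H$.
\end{definition}

\begin{definition}
For $X\subseteq H$ let $\cS_0(X)=\operatorname{conv}X$ and
\[
\cS_{n+1}(X)=\operatorname{conv}\Bigl(\cS_n(X)\cup\bigcup_{i=1}^mR_i\cS_n(X)\Bigr).
\]
\end{definition}

Thus $\cS_n(X)$ contains everything that $n$ rounds of relaxed projections and averaging can produce from $X$, with unlimited parallelism. Clearly $\cS_{n+n'}(X)=\cS_n(\cS_{n'}(X))$. The symbols $\kappa_1,\kappa_2,\dots$ denote positive absolute constants.

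\section{Main result}\label{main}
The scheme of \cite{CEH} has been extended in several ways. Strings and weights may change in every iteration \cite{CZ}, compositions and averages may be nested \cite{RZ}, and the extrapolation may use many earlier iterates \cite{Rieger}. We use a definition that contains all of these.

\begin{definition}\label{method}
Given $x^0\in H$ and positive integers $L_1,\dots,L_K$, put
\[
X_0=\{x^0\},\qquad X_k=\operatorname{aff}\cS_{L_k}(X_{k-1})\quad(k=1,\dots,K),
\]
where aff denotes the affine hull. The points of $X_K$ are \emph{reachable in $K$ iterations of lengths $L_1,\dots,L_K$}. The sum $L_1+\dots+L_K$ is the \emph{depth}.
\end{definition}

\begin{remark}
Let $T$ average strings of at most $L$ operators, each a relaxed projection or a convex combination of such. Then the iterate $x^K$ of (\ref{gr}) is reachable in $K$ iterations of length $L$, for all $\lambda_k$ and $\sigma$. All choices may be adaptive or random, and may even use knowledge of the solution.
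\end{remark}

We now construct the sets for the lower bound. Fix an integer $L\geq1$, a number $q\in[\frac12,1)$ and $J\in\mathbb N\cup\{\infty\}$, and put
\[
\eta^2=\frac1{300L},\qquad \Pi=\{(a,b,c)\in\R^3: a+b+c=0\}.
\]
Let $H$ be the space of square summable sequences of \emph{blocks} $(\xi_j,\tau_j)_{j=1}^J$, where $\xi_j\in\R$ and $\tau_j=(a_j,b_j,c_j)\in\Pi$. Let $H_k$ be the subspace on which all blocks with $j>k$ vanish. With $\xi_0=\xi_{-1}=0$, define
\[
(A\xi)_j=2\xi_j-3q\xi_{j-1}+q^2\xi_{j-2},\qquad \phi=(1,0,0,\dots).
\]
For each $j$ consider three conditions:
\begin{align*}
(\mathrm I_j)\quad&\xi_{j-2}\geq0,\quad a_j\geq b_j,\quad a_j\geq c_j,\quad 2a_j-b_j-c_j+\eta(A\xi-\phi)_j\geq0,\\
(\mathrm{II}_j)\quad&a_j=b_j,\\
(\mathrm{III}_j)\quad&a_j=c_j.
\end{align*}
For $i=1,2,3$ let $C_i$ be defined by $(\mathrm I_j)$ for $j\equiv i$, by $(\mathrm{II}_j)$ for $j\equiv i+1$ and by $(\mathrm{III}_j)$ for $j\equiv i+2\pmod 3$. If $m>3$, we repeat these three sets periodically.

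Different conditions in the same $C_i$ involve disjoint variables. Hence $R_i$ acts separately on each group of variables. For $(\mathrm{II}_j)$ and $(\mathrm{III}_j)$ it exchanges two entries of $\tau_j$.

\begin{lemma}\label{lem:reg}
This family is $\gamma$-regular with $\gamma=(1-q)^2/(18000L)$. Put $\xi^*_j=q^{j-1}(1-2^{-j})$. Then $(\xi^*,0)\in C$, and every $(\xi,\tau)\in C$ satisfies $\xi\geq\xi^*$ entrywise.
\end{lemma}

\begin{proof}
If $Z$ is the right shift, then $A=(Id-qZ)(2Id-qZ)$ and
\[
A^{-1}=\sum_{n\geq0}q^n(1-2^{-n-1})Z^n.
\]
So $A^{-1}$ has nonnegative entries, $\|A^{-1}\|\leq1/(1-q)$ and $A^{-1}\phi=\xi^*$. In particular $A\xi\geq\phi$ implies $\xi\geq\xi^*\geq0$. Since $(\mathrm{II}_j)$ and $(\mathrm{III}_j)$ force $\tau_j=0$, we get $C=\{(\xi,0):A\xi\geq\phi\}$.

Let $x=(\xi,\tau)\in H$, and let $d_j$ be its distance from the set defined by $(\mathrm I_j)$. Then
\[
D^2:=\sum_{i=1}^3d^2(x,C_i)=\sum_jD_j^2,\qquad D_j^2:=d_j^2+\tfrac12(a_j-b_j)^2+\tfrac12(a_j-c_j)^2.
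\]
The normal vector of the last inequality in $(\mathrm I_j)$ has squared norm at most $6+14\eta^2\leq7$. Therefore
\[
\eta(\phi-A\xi)_j\leq\sqrt7\,d_j+|a_j-b_j|+|a_j-c_j|\leq\sqrt{11}\,D_j.
\]
Also $3\|\tau_j\|^2=(a_j-b_j)^2+(a_j-c_j)^2+(b_j-c_j)^2\leq6D_j^2$. The point $(\xi+A^{-1}(\phi-A\xi)^+,0)$ belongs to $C$, where $^+$ is the entrywise positive part. Hence
\[
d^2(x,C)\leq\Bigl(\frac{11}{\eta^2(1-q)^2}+2\Bigr)D^2\leq\frac{3600L}{(1-q)^2}\,D^2.
\]
Each of the three sets is listed at least $\lfloor m/3\rfloor\geq m/5$ times, so $f(x)\geq D^2/5$.
\end{proof}

Since $\eta$ is small, the variables $\xi_j$ move slowly unless repeated reflections make $\tau_j$ large. The inequalities $a_j\geq b_j$ and $a_j\geq c_j$ do not affect $C$, but they prevent this growth. To see it, we measure $\tau=(a,b,c)\in\Pi$ by
\[
\nu(\tau)=-\min\{a,b,c\}\geq0.
\]
This function is convex and invariant under permutations of the entries.

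\begin{lemma}\label{lem:link}
Let $j\geq2$, $s=\xi_{j-1}\geq0$, $t=\xi_j\geq0$ and $\tau=\tau_j$, with no restriction on $\xi_{j-2}$. Let $s',t',\tau'$ be the values of these variables after reflection in the set defined by $(\mathrm I_j)$. Then
\begin{gather}
s'\geq s-3\eta\bigl(\eta s+\nu(\tau)\bigr),\qquad t\leq t'\leq t+2\eta\bigl(\eta s+\nu(\tau)\bigr),\label{slow}\\
\nu(\tau')\leq\max\{\nu(\tau),5\eta s\}.\label{fast}
\end{gather}
\end{lemma}

\begin{proof}
Write $r=\xi_{j-2}$ and $\tau=(a,b,c)$, and mark the projection by bars. Let $\mu_b,\mu_c,\mu\geq0$ be the Karush--Kuhn--Tucker multipliers of the last three inequalities in $(\mathrm I_j)$. With $\beta_b=\mu+\mu_b$ and $\beta_c=\mu+\mu_c$ we have
\begin{gather*}
\bar r\geq0,\qquad\bar s=s-3q\eta\mu,\qquad\bar t=t+2\eta\mu,\\
\bar a=a+\beta_b+\beta_c,\qquad\bar b=b-\beta_b,\qquad\bar c=c-\beta_c.
\end{gather*}
If $\mu>0$, the last inequality is active. As $\phi_j=0$, this gives
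\begin{equation}\label{active}
3\bar a=2\bar a-\bar b-\bar c=\eta(3q\bar s-q^2\bar r-2\bar t)\leq3\eta s,
\end{equation}
and so $2\mu\leq\bar a-a\leq\eta s+\nu(\tau)$. The bound $2\mu\leq\eta s+\nu(\tau)$ is trivial if $\mu=0$. Since $s'=s-6q\eta\mu$ and $t'=t+4\eta\mu$, we obtain (\ref{slow}).

For (\ref{fast}), note that $a'\geq a\geq-\nu(\tau)$ and
\[
b'=\bar b-\beta_b=a+\beta_c-(\bar a-\bar b).
\]
If $\beta_c\geq\bar a-\bar b$, then $b'\geq a\geq-\nu(\tau)$. Otherwise $\bar a>\bar b$, so $\mu_b=0$ and $\beta_b=\mu$. If now $\mu=0$, then $b'=b\geq-\nu(\tau)$. If $\mu>0$, we use
\[
\bar b=-\bar a-\bar c\geq-2\bar a,\qquad\beta_b\leq\beta_c<\bar a-\bar b\leq3\bar a,
\]
and (\ref{active}) yields $b'\geq-5\bar a\geq-5\eta s$. The entry $c'$ is treated symmetrically.
\end{proof}

The next lemma explains the choice of $A$. When block $j$ vanishes, the last inequality in $(\mathrm I_j)$ remains satisfied until $\xi_{j-1}$ exceeds $q\xi_{j-2}/3$. This is a condition on a ratio, and large steps do not help to overcome it.

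\begin{lemma}\label{lem:front}
$\cS_L(H_k)\subseteq H_{k+2}$ for every $k\geq0$.
\end{lemma}

\begin{proof}
We may assume $k+2\leq J$. Conditions with index above $J$ are to be ignored. Put $\rho_n=(1-33\eta^2)^{-n}$, so that $1\leq\rho_n\leq2$ for $0\leq n\leq L$. Write $s=\xi_{k+1}$, $t=\xi_{k+2}$, $\tau=\tau_{k+2}$, and define
\[
\cK_n=\bigl\{x\in H_{k+2}:\ s\geq0,\quad0\leq t\leq22\eta^2n\rho_ns,\quad\nu(\tau)\leq5\eta\rho_ns\bigr\}.
\]
These sets are convex and increase with $n$, and $H_k\subseteq\cK_0$. So it suffices to show that $R_ix\in\cK_{n+1}$ for $x\in\cK_n$ and $n<L$.

For such $x$ we have $0\leq t\leq\frac{44}{300}s\leq qs/3$. Thus $(A\xi)_{k+3}=q^2s-3qt\geq0$ and $(A\xi)_{k+4}=q^2t\geq0$. It follows that $x$ satisfies every condition with index $j\geq k+3$, and these conditions move nothing. Hence $R_ix\in H_{k+2}$. There are three cases.

If $i\equiv k$, then $R_i$ leaves $s$ and $t$ unchanged and permutes the entries of $\tau$. So $R_ix\in\cK_n$.

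If $i\equiv k+1$, then $R_i$ leaves $t$ unchanged and permutes the entries of $\tau$. The variable $s$ enters $(\mathrm I_{k+1})$ only in the last inequality, with a positive coefficient, so it cannot decrease. Again $R_ix\in\cK_n$.

If $i\equiv k+2$, we apply Lemma \ref{lem:link} with $\nu(\tau)\leq10\eta s$. It gives $s'\geq(1-33\eta^2)s\geq0$, that is, $\rho_ns\leq\rho_{n+1}s'$. It also gives
\begin{gather*}
0\leq t'\leq t+22\eta^2s\leq22\eta^2(n+1)\rho_{n+1}s',\\
\nu(\tau')\leq5\eta\rho_ns\leq5\eta\rho_{n+1}s'.
\end{gather*}
Thus $R_ix\in\cK_{n+1}$.
\end{proof}

\begin{theorem}\label{lower}
Let $m\geq3$, $L\geq1$ and $0<\gamma L\leq10^{-5}$. There are a $\gamma$-regular family of $m$ closed convex sets in $\ell^2$ and a point $x^0\notin C$ such that, for every $K$, every point $x$ reachable in $K$ iterations of length at most $L$ satisfies
\begin{equation}\label{low}
d(x,C)\geq\bigl(1-135\sqrt{\gamma L}\bigr)^{2K}d(x^0,C).
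\end{equation}
For a given $K$, the same holds for polyhedra in $\R^{12K}$, with an extra factor $\frac13$ on the right.
\end{theorem}

\begin{proof}
Take $q=1-135\sqrt{\gamma L}\geq\frac12$ and $x^0=0$. The family is $\gamma$-regular by Lemma \ref{lem:reg}, because $135^2>18000$. Since each $H_k$ is a subspace, Lemma \ref{lem:front} gives $X_K\subseteq H_{2K}$. By Lemma \ref{lem:reg},
\[
d(x^0,C)=\|\xi^*\|,\qquad d^2(x,C)\geq\sum_{j>2K}(\xi_j^*)^2\quad(x\in H_{2K}).
\]
Now $q^{2K}\xi_j^*\leq\xi^*_{j+2K}\leq2\xi^*_j$. For $J=\infty$ the first inequality proves (\ref{low}). For $J=4K$ put $\Sigma=\sum_{j\leq2K}(\xi_j^*)^2$. Then $d^2(x,C)\geq q^{4K}\Sigma$ and $\|\xi^*\|^2\leq5\Sigma$.
\end{proof}

We return to arbitrary sets and show that this rate can be attained. One string $U$ of length $L$, made of $n$ sweeps, is enough. We consider two types:
\begin{align*}
\text{simultaneous:}\quad&U=\Bigl(\frac1m\sum_{i=1}^mP_i\Bigr)^{n},&&L=n,&&\alpha=\frac1m,\\
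\text{cyclic:}\quad&U=(P_{m,\alpha}\cdots P_{1,\alpha})^n,&&L=mn,&&0<\alpha\leq1.
\end{align*}
For a starting point $u_0=y$, let $u_t$ be the point after $t$ sweeps, and put
\[
w(y)=\frac1n\sum_{t=1}^n\frac{u_{t-1}+u_t}2,\qquad h=\alpha n.
\]
Both $Uy$ and $w(y)$ belong to $\cS_L(\{y\})$. Let $\chi$ be the zero $m\times m$ matrix in the simultaneous case, and the strictly lower triangular matrix of ones in the cyclic case. The matrix
\[
M=I+\alpha\chi-\tfrac\alpha2\mathbf 1\mathbf 1^T
\]
acts on $H^m$. Its symmetric part $M_0$ and its skew part $M_1$ satisfy
\begin{equation}\label{M}
\tfrac12I\preceq M_0\preceq I,\qquad M_1=\tfrac\alpha2(\chi-\chi^T).
\end{equation}
Indeed, $M_0$ equals $I-\frac1{2m}\mathbf 1\mathbf 1^T$ in the first case and $(1-\frac\alpha2)I$ in the second. The next lemma is a version of the basic string inequality of \cite{CC,NM} with a separate comparison point in each set.

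\begin{lemma}\label{lem:string}
For every $y\in H$ there is $g=(g_1,\dots,g_m)\in H^m$ such that $y-Uy=h\sum_ig_i$, $\ w(y)-(Mg)_i\in C_i$ for all $i$, and
\begin{equation}\label{star}
\sum_{i=1}^m\langle g_i,y-z_i\rangle\geq\frac1{2h}\|y-Uy\|^2+\langle Mg,g\rangle\qquad\text{whenever }z_i\in C_i.
\end{equation}
\end{lemma}

\begin{proof}
In sweep $t$ the set $C_i$ is used at one point. Write this point as $p_{t,i}+g_{t,i}$, where $p_{t,i}$ is its projection, and let $g_{(t)}=(g_{t,i})_i$. The point equals $u_{t-1}-\alpha(\chi g_{(t)})_i$, and $u_t=u_{t-1}-\alpha\sum_ig_{t,i}$. Hence
\[
p_{t,i}=\tfrac12(u_{t-1}+u_t)-(Mg_{(t)})_i.
\]
Put $g=\frac1n\sum_tg_{(t)}$. The first two claims follow by averaging over $t$. Next, (\ref{cut}) gives
\begin{align*}
0&\leq\sum_i\langle g_{t,i},p_{t,i}-z_i\rangle\\
&=\frac{\|u_{t-1}-y\|^2-\|u_t-y\|^2}{2\alpha}-\langle Mg_{(t)},g_{(t)}\rangle+\sum_i\langle g_{t,i},y-z_i\rangle.
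\end{align*}
Average over $t$ and use the convexity of $g\mapsto\langle Mg,g\rangle$.
\end{proof}

For $0\leq\varepsilon\leq\frac12$ define the numbers $\pi_j$ and $\theta_k$ by
\[
1-(1-\zeta)^{1-\varepsilon}=\sum_{j\geq1}\pi_j\zeta^j,\qquad\theta_k=k-\sum_{j=1}^{k-1}(k-j)\pi_j.
\]
Then $\pi_j\geq0$ and $\sum_j\pi_j=1$. Moreover $\sum_k\theta_k\zeta^k=\zeta(1-\zeta)^{-1-\varepsilon}$. So $\theta_k=\prod_{j<k}(1+\varepsilon/j)$ is nondecreasing, and $1\leq\theta_k\leq(ek)^\varepsilon$.

\begin{algorithm}\label{alg}
Fix $K$ and $\varepsilon$, and set $v^1=x^0$. For $k=1,\dots,K$ compute
\begin{align*}
y^k&=\frac1k\Bigl(\theta_kv^k+\sum_{j=1}^{k-1}(k-j)\pi_jw^{k-j}\Bigr),\qquad w^k=w(y^k),\\
v^{k+1}&=v^k+\frac{k\theta_k}{\theta_K^2}\,(Uy^k-y^k).
\end{align*}
The output $w^K$ is reachable in $K$ iterations of length $L$.
\end{algorithm}

For $\varepsilon=0$ this is a variant of the methods of Nesterov and G\"uler \cite{Nesterov,Guler}, with the string in place of a proximal step. For $\varepsilon>0$ we use the weights of a fractional difference \cite{Lubich} to absorb the skew part of $M$. The frequency argument below is in the spirit of \cite{ZF}.

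\begin{theorem}\label{upper}
Let $C\neq\emptyset$. No regularity is assumed.
\begin{itemize}
\item[($i$)] For the simultaneous string and $\varepsilon=0$,
\[
f(w^K)\leq\frac{4}{LK^2}\,d^2(x^0,C).
\]
\item[($ii$)] For the cyclic string, $\varepsilon=1/(2\log(eK))$ and $\alpha=\varepsilon/(2m)$,
\[
f(w^K)\leq\frac{44\,m\log(eK)}{LK^2}\,d^2(x^0,C).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $z$ be the projection of $x^0$ onto $C$, and let $g^k$ be given by Lemma \ref{lem:string} at $y^k$. Put $G^k=kg^k$ for $1\leq k\leq K$ and $G^k=0$ for all other integers $k$. By convexity,
\[
z_i=\frac1k\Bigl(\theta_kz+\sum_{j=1}^{k-1}(k-j)\pi_j\bigl(w^{k-j}-(Mg^{k-j})_i\bigr)\Bigr)\in C_i.
\]
We have $k(y^k-z_i)=\theta_k(v^k-z)+\sum_j\pi_j(MG^{k-j})_i$. Multiply (\ref{star}) by $k^2$ and write $F^k=k(y^k-Uy^k)=h\sum_iG^k_i$. Since $\theta_k\leq\theta_K$, we obtain
\begin{align*}
\Bigl\langle M\Bigl(G^k-\sum_j\pi_jG^{k-j}\Bigr),G^k\Bigr\rangle
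&\leq\frac{\theta_k}h\langle F^k,v^k-z\rangle-\frac1{2h}\|F^k\|^2\\
&\leq\frac{\theta_K^2}{2h}\bigl(\|v^k-z\|^2-\|v^{k+1}-z\|^2\bigr).
\end{align*}
For a real $m\times m$ matrix $W$ let $Q(W)=\sum_k\langle W(G^k-\sum_j\pi_jG^{k-j}),G^k\rangle$. Summation over $k$ gives
\begin{equation}\label{Qup}
Q(M)\leq\frac{\theta_K^2}{2h}\,d^2(x^0,C).
\end{equation}

For symmetric $W$ we have
\[
Q(W)=\frac12\sum_{j\geq1}\pi_j\sum_{k\in\mathbb Z}\langle W(G^k-G^{k-j}),G^k-G^{k-j}\rangle.
\]
Hence $Q(M_0)\geq\frac12Q(I)$ by (\ref{M}), and the terms with $k=K+j$ show that $Q(I)\geq\frac12\|G^K\|^2$.

In case ($i$) we have $M_1=0$. In case ($ii$) we have $\|M_1\|\leq\alpha m/2=\varepsilon/4$. Put $\widehat G(\omega)=\sum_kG^ke^{\mathrm ik\omega}$ and $\psi(\omega)=(1-e^{\mathrm i\omega})^{1-\varepsilon}$. Parseval's identity in the complexification of $H^m$ gives
\[
Q(W)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\bigl(\psi\,\langle W\widehat G,\widehat G\rangle\bigr)\,d\omega.
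\]
The number $\langle M_1\widehat G,\widehat G\rangle$ is purely imaginary. Also $|\arg\psi|\leq(1-\varepsilon)\pi/2$, so $|\operatorname{Im}\psi|\leq\frac2{\pi\varepsilon}\operatorname{Re}\psi$. Therefore $|Q(M_1)|\leq Q(I)/(2\pi)$.

In both cases $Q(M)\geq\frac13Q(I)\geq\frac16\|G^K\|^2$ and $\|M\|\leq\frac98$. Lemma \ref{lem:string} and (\ref{Qup}) now give
\[
f(w^K)\leq\frac{\|Mg^K\|^2}m\leq\frac{4\theta_K^2}{mhK^2}\,d^2(x^0,C).
\]
In case ($i$), $mh=L$ and $\theta_K=1$. In case ($ii$), $mh=L/(4m\log(eK))$ and $\theta_K^2\leq e$.
\end{proof}

\subsection{Error reduction}\label{disc}
The estimates in \cite{CC,NM} bound the decrease of the error in a single iteration. Theorems \ref{lower} and \ref{upper} determine the best possible decrease over a whole run, also when the string lengths vary.

\begin{theorem}\label{rate}
Let $m\geq3$, $0<\gamma\leq10^{-5}$ and $1\leq K\leq N$, and put
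\[
\Phi=\gamma N+\sqrt{\gamma NK}.
\]
Consider the points reachable in at most $K$ iterations with depth at most $N$.
\begin{itemize}
\item[($i$)] For some $\gamma$-regular family and some $x^0\notin C$, every such point $x$ satisfies $d(x,C)\geq e^{-\kappa_1\Phi}d(x^0,C)$.
\item[($ii$)] For every $\gamma$-regular family and every $x^0$, a method whose parameters depend only on $\gamma$, $N$ and $K$ finds such a point with $d(x,C)\leq2e^{-\kappa_2\Phi}d(x^0,C)$.
\end{itemize}
\end{theorem}

\begin{proof}
($i$) Let $L=\min\{\lceil N/K\rceil,\lfloor10^{-5}/\gamma\rfloor\}$. Cutting each iteration into pieces shows that $x$ is reachable in at most $K+N/L$ iterations of length at most $L$. Since $1-\delta\geq e^{-2\delta}$ on $[0,\frac12]$, Theorem \ref{lower} gives
\[
d(x,C)\geq\exp\bigl(-540(K\sqrt{\gamma L}+N\sqrt{\gamma/L})\bigr)\,d(x^0,C).
\]
It remains to use $L\leq2N/K$ and $1/L\leq\max\{K/N,\,2\cdot10^5\gamma\}$.

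($ii$) Suppose $\gamma N\geq K$, so that $\Phi\leq2\gamma N$. By (\ref{cut}), a simultaneous sweep from $u$ decreases $d^2(u,C)$ by at least $f(u)\geq\gamma d^2(u,C)$. So $N$ sweeps multiply the error by at most $e^{-\gamma N/2}$.

Suppose $\gamma N<K$, and let $L=\lfloor N/K\rfloor$. By Theorem \ref{upper}($i$), a run of $k_0=\lceil4/\sqrt{\gamma L}\rceil\leq5/\sqrt{\gamma L}$ iterations halves the error. Restarting gives the factor $2^{-\lfloor K/k_0\rfloor}$, and $K\sqrt{\gamma L}\geq\sqrt{\gamma NK/2}\geq\Phi/3$.
\end{proof}

\begin{corollary}\label{noreg}
Let $m\geq3$ and $1\leq K\leq N$. Without regularity, the optimal worst-case value of $f(x)/d^2(x^0,C)$ after at most $K$ iterations with depth at most $N$ lies between $\kappa_3/(NK)$ and $8/(NK)$. The lower bound holds for polyhedra in $\R^{24K}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper}($i$) with $L=\lfloor N/K\rfloor$. For the lower bound take $L=\lceil N/K\rceil$ and $\gamma=10^{-5}/(LK^2)$. Then $x$ is reachable in $2K$ iterations of length $L$, and $135\sqrt{\gamma L}\leq1/(2K)$. Theorem \ref{lower} gives $d(x,C)\geq d(x^0,C)/48$, and $f(x)\geq\gamma d^2(x,C)$.
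\end{proof}

These results settle the worst-case form of the parameter question in \cite{NM}. The upper bound uses unrelaxed projections, so no choice of relaxation parameters in $[0,2]$ improves the optimal exponent by more than a constant factor. The string length does matter. Suppose that an extrapolation costs as much as $p$ rounds, where $1\leq p\leq1/\gamma$. Halving the error requires $NK\geq\kappa_4/\gamma$, so its cost $N+pK$ is at least $2\sqrt{\kappa_4p/\gamma}$. This order is attained with $L=\lceil p\rceil$.

\begin{remark}\label{need}
Theorem \ref{lower} needs both a third set and nonlinearity. For $L$ of order $\gamma^{-1/2}$, it requires of order $\gamma^{-1/4}$ iterations to halve the error. In the following two known cases one iteration suffices.

Let $m=2$, $u_t=(R_2R_1)^tx^0$ and $x=\frac1n\sum_{t=0}^{n-1}P_1u_t\in C_1\cap\cS_{2n}(\{x^0\})$. Since $u_{t+1}-u_t=2(P_2R_1u_t-P_1u_t)$, we have
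\[
d(x,C_2)\leq\frac{\|u_n-u_0\|}{2n}\leq\frac{d(x^0,C)}n.
\]
So $n\geq\sqrt{2/\gamma}$ halves the error. This is the ergodic bound for the Peaceman--Rachford method \cite{DY}.

If all $C_i$ are affine, then $\frac1m\sum_iP_i$ acts on the error as a self-adjoint operator with spectrum in $[0,1-\gamma]$. A Chebyshev polynomial of degree $O(\gamma^{-1/2})$ halves the error, and it amounts to one affine combination of the points of one string.
\end{remark}

\subsection{Arbitrary outer steps}\label{outer}
The affine hull in Definition \ref{method} is not essential. Consider a deterministic method that sees the sets only through their projections. In iteration $k$ it selects any finite set $Y_k\subset\ell^2$ of starting points, using all the information obtained so far. It then performs $L$ rounds. In each round it projects finitely many points of the convex hull of $Y_k$ and of the reflections found in the earlier rounds of this iteration. After $K$ iterations it outputs any point. This model includes projections onto a known constraint set, as in \cite{NM}, and cutting plane or quasi-Newton outer steps.

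\begin{corollary}\label{black}
Let $m\geq3$ and $0<\gamma L\leq10^{-5}$. For every such method and every $K$ there is a $\gamma$-regular family in $\ell^2$ on which the output satisfies (\ref{low}) with $x^0=0\notin C$.
\end{corollary}

\begin{proof}
We use the standard resisting rotation \cite{NY,CDHS}. Take the sets $C_i\subset H$ of Theorem \ref{lower}. For a linear isometry $V:H\to\ell^2$ put $C_i^V=\{u:V^*u\in C_i\}$. Then
\[
P_i^Vu=u+V(P_iV^*u-V^*u),\qquad V^*R_i^V=R_iV^*.
\]
The distances from $u$ to the new sets and to their intersection equal the corresponding distances from $V^*u$. So the new family is $\gamma$-regular.

We define $V$ during the run. Once $Y_k$ is selected, we map blocks $2k-1$ and $2k$ isometrically to a subspace orthogonal to $Y_1,\dots,Y_k$ and to $V(H_{2k-2})$. After the output $x$ is selected, we map the remaining blocks orthogonally to all $Y_k$, to $V(H_{2K})$ and to $x$.

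For every such completion, $V^*Y_k\subseteq H_{2k-2}$. By Lemma \ref{lem:front}, each point $u$ projected in iteration $k$ satisfies $V^*u\in H_{2k}$ and $P_iV^*u\in H_{2k}$. Thus the answers depend only on the part of $V$ already defined, and the construction is consistent. Finally $V^*x\in H_{2K}$, which gives (\ref{low}).
\end{proof}

\section{Applications}\label{apl}
The sets of Theorem \ref{lower} are blocks of a sparse system of linear inequalities. We now turn to linear equations and to methods based on subgradients.

\subsection{Block iterative methods}
By Remark \ref{need}, linear equations escape Theorem \ref{lower}. We show that they escape only through very large steps. In Definition \ref{method}, let $X_k$ consist only of those affine combinations whose coefficients have absolute sum at most $\Lambda_k\geq1$. For a step (\ref{gr}) this sum is $\max\{1,2\lambda_k\sigma(x^k)-1\}$. We call $\sum_k\log\Lambda_k$ the \emph{amount of extrapolation}.

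\begin{theorem}\label{linear}
Let $m\geq3$, $0<\gamma\leq10^{-5}$, $N\geq1$ and $0\leq B\leq N$. There are a $\gamma$-regular family of closed affine subspaces of $\ell^2$ and a point $x^0\notin C$ such that every point $x$ reachable with depth at most $N$ and amount of extrapolation at most $B$ satisfies
\[
d(x,C)\geq\exp\bigl(-\kappa_5(1+\gamma N+\sqrt{\gamma NB})\bigr)\,d(x^0,C).
\]
\end{theorem}

\begin{proof}
We replace the plane $\Pi$ by a tree. This device is modelled on the representations of free groups in \cite{Haagerup,PS}. Put
\[
\eta^2=\max\{B/N,6400\gamma\}\leq1,\qquad\delta=20\sqrt\gamma/\eta\leq\tfrac14,\qquad q=1-\delta.
\]
Let $\mathcal T$ be the infinite $3$-regular tree, with its edges properly coloured by $1,2,3$. The blocks are now $(\xi_j,\tau_j)\in\R\oplus\ell^2(\mathcal T)$ for $j\geq1$, and we set $\xi_0=1$. For each $j$ mark one edge, of colour $1$ if $j$ is odd and of colour $2$ if $j$ is even. Its removal leaves two rooted binary trees. Let $\mathbf 1_j$ be the indicator of one of them, and put
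\[
\Delta_j=\xi_j-q\xi_{j-1},\qquad\tilde\tau_j=\tau_j+\eta\Delta_j\mathbf 1_j.
\]
For $i=1,2,3$ define $C_i$ by the equations $\tilde\tau_j(u)=\tilde\tau_j(v)$, for all $j$ and all edges $uv$ of colour $i$. Only the marked equations involve $\xi$, and different equations of one $C_i$ involve disjoint variables. We repeat the sets periodically and take $x^0=0$. The point $x^*$ with $\xi_j=q^j$ and $\tau=0$ belongs to $C$.

To check regularity, let $D_j^2$ be the sum of the squared distances from a point $x$ to the hyperplanes with index $j$. Let $\nabla\tau_j$ be the vector of differences along unmarked edges, so that $\|\nabla\tau_j\|\leq\sqrt2D_j$. Comparing each value with the mean over its two children gives $\|\tau_j\|\leq(\|\tau_j\|+\|\nabla\tau_j\|)/\sqrt2$. Hence $\|\tau_j\|\leq3\sqrt2D_j$. The marked equation has a normal of length at most $2$, so $\eta|\Delta_j|\leq2D_j+\sqrt2\|\tau_j\|\leq8D_j$. Since $(\xi_j-q^j)_j=(Id-qZ)^{-1}\Delta$, we get
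\[
\|x-x^*\|^2\leq\Bigl(\frac{64}{\eta^2\delta^2}+18\Bigr)\sum_jD_j^2\leq\frac{330}{\eta^2\delta^2}f(x)\leq\frac{f(x)}\gamma.
\]
Thus $C=\{x^*\}$ and the family is $\gamma$-regular.

Consider the convex function
\[
\Psi(x)=\max\Bigl\{1,\ \sup_{j\geq1}2^j|\xi_j|,\ \sup_{j\geq1}2^j\|\tilde\tau_j\|_\infty/\eta\Bigr\},\qquad\Psi(0)\leq2.
\]
If $\Delta_j$ is held fixed, a reflection $R_i$ replaces the two values of $\tilde\tau_j$ on each edge of colour $i$ by convex combinations of them. This is because every normal has squared length at least $2$. The marked equation with index $j$ moves $\xi_j$ and $\xi_{j-1}$ by at most $2\eta\|\tilde\tau_j\|_\infty$. So $R_i$ changes each $\xi_j$ by at most $2\eta^22^{-j}\Psi(x)$, and each $\Delta_j$ by at most $6\eta^22^{-j}\Psi(x)$. It follows that
\[
\Psi(R_ix)\leq(1+6\eta^2)\Psi(x).
\]
As $\xi_j$ and $\tilde\tau_j$ are affine in $x$, the $k$-th extrapolation multiplies the supremum of $\Psi$ by at most $\Lambda_k$. Every reachable point therefore satisfies
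\[
|\xi_j|\leq2^{1-j}e^{6\eta^2N+B}\leq2^{1-j}e^{7\eta^2N}.
\]
Since $2q\geq\frac32$, this is at most $q^j/2$ for $j>j_0=\lceil21\eta^2N+6\rceil$. Hence $d(x,C)\geq\frac12q^{j_0}\|x^*\|\geq\frac12e^{-2\delta j_0}d(x^0,C)$. Finally,
\[
\delta j_0\leq2+420\max\{\sqrt{\gamma NB},\,80\gamma N\}.\qedhere
\]
\end{proof}

\begin{remark}
The exponent in Theorem \ref{linear} has the right order. For $\varepsilon=0$, Algorithm \ref{alg} can be written as
\[
y^{k+1}=\frac{kUy^k+kw^k-(k-1)w^{k-1}}{k+1},
\]
so we may take $\Lambda_k=3$. If $B\geq\log3$, apply Theorem \ref{rate}($ii$) with $K=\lfloor B/\log3\rfloor$. For smaller $B$, use $N$ plain simultaneous sweeps.
\end{remark}

\subsection{Subgradient projection and gradient steps}
The subgradient projection for the inequality $d(x,C_i)\leq0$ is $P_i$. Hence the lower bounds of section \ref{main} hold for extrapolated string averaging of relaxed subgradient projections, the nonlinear application in \cite{NM}.

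They also hold for periodic extrapolation of gradient descent. The function $f/2$ is convex, has a $1$-Lipschitz gradient, and grows quadratically with constant $\gamma$. A gradient step of size $\alpha\in[0,2]$ is the operator $\frac1m\sum_iP_{i,\alpha}$. So, for $\gamma L\leq10^{-5}$, any scheme that extrapolates once in every $L$ gradient steps needs at least of order $\sqrt{L/\gamma}\,\log(1/\epsilon)$ gradient steps to reach relative error $\epsilon$ in the worst case. This covers restarted vector extrapolation such as \cite{SAB}. With $L$ of order $\gamma^{-1/2}$, polynomial extrapolation is optimal on quadratics, but on the piecewise quadratic function of Theorem \ref{lower} it needs at least of order $\gamma^{-3/4}$ steps.

\section{Conclusion}
For three or more convex sets, the optimal worst-case exponent of string averaging with $K$ extrapolations and depth $N$ is of order $\gamma N+\sqrt{\gamma NK}$. For affine sets, the amount of extrapolation takes the place of $K$.

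Some questions remain. We have not optimized the constants. If only single projections are allowed inside the strings, our bounds on the number of iterations differ by a factor $\sqrt{m\log(eK)}$. Corollary \ref{black} does not cover random starting points outside the affine hull. Finally, Algorithm \ref{alg} uses memory, and we do not claim that the memoryless step (\ref{gr}) attains the optimal rate.

\end{document}
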